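# Verifying Reductions of Distributions with Projected Tests Is Undecidable at Height Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduction replaces the decomposability test for a source distribution by tests for several distributions of smaller size. Lin, Masopust, Wonham and Su gave a partial procedure for verifying reductions and conjectured that the problem is decidable. We study how far such procedures can go when a test may also be applied to a projection of the language. In this extended setting, verification is undecidable for candidates with four tests, two of them projected, even if the source consists of singletons. This holds both over arbitrary languages and over regular languages. Neither number can be lowered for that source: verification is decidable for three tests, and it is decidable for every source when the alphabets of the tests are nested. In the original setting, we construct an optimal reduction that the strengthened substitution-based proof cannot validate, which answers two questions of the same authors.

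## I. Introduction

A distribution of an alphabet is a family of sub-alphabets that covers it. A language is *decomposable* with respect to a distribution when the synchronous product of its projections gives the language back. For a language given by an automaton, the direct test takes time exponential in the number of sub-alphabets. Building on the polynomial test for conditional decomposability [3], Lin, Ware, Su and Wonham [2] proposed to replace a source distribution by a *reduction*: a set of smaller distributions that jointly define the same class of languages.

Lin, Masopust, Wonham and Su [1] consider five technical problems:

1. verifying that a candidate is a reduction of a given source;
2. deciding whether a source has a reduction;
3. computing an optimal reduction;
4. deciding whether a candidate is a reduction of some source;
5. deciding whether a reduction is compact, i.e., has no redundant member.

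Their partial solution of Problem 1 validates candidates by substitution proofs and refutes them by a template of counterexamples. They observe that verifying reductions between general decision problems is undecidable, and conjecture that this does not happen in their setting.

We show that it does happen once the members of a candidate need not cover the whole alphabet. Such a member is a *projected test*: it requires a projection of the language to be decomposable. Conditions of this form occur in multilevel coordination control [4]. Gyssens [5] used their relational counterpart to decompose join dependencies.

Our contributions are as follows.

- With projected tests, Problem 1 is undecidable for candidates of height four, of which only two tests are projected, and a source consisting of singletons. It is also undecidable for candidates of width two. Both results hold over all languages and over regular languages (Theorem 5 and Corollary 8).
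- In this extended setting, neither half of the procedure of [1] can be completed. Over regular languages there is no sound and complete effective proof system, and no computable complete list of templates. Problems 4 and 5 are undecidable as well.
- If the alphabets of the tests are nested, then reductions are characterized by three finite conditions (Theorem 12). This covers one projected test. It also covers the setting of [1], where the conjecture is therefore true. For the source consisting of singletons, height three is decidable (Theorem 15), so four is the exact threshold for that source.
- Even without projected tests, the strengthened substitution-based proof of [1] is incomplete, and the variant proposed in the Open Question of [1] is strictly stronger (Theorem 4).

The closest earlier results concern implication problems. Herrmann [7] proved that implication of embedded multivalued dependencies is undecidable. Li [8] and Kühne and Yashfe [9] did the same for conditional independence. Li [10] then showed, for random variables, that two mutual independence statements and a list of functional dependencies already give undecidability, and applied this to pairs of Bayesian networks. In those results the number of individual premises is unbounded, and the conclusion need not imply them. Here there are four premises in total, and they must be *equivalent* to the conclusion.

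Our Lemma 6 has the format of Li's intermediate result, but it uses neither probabilities nor finiteness, and its conclusion is that every attribute is constant. Reading a group action from bijections between attributes follows [9], and simulating functional dependencies by duplicated attributes is a known device (see [7]). Section V draws on two-row counterexamples [11] and on the hinge decompositions of Gyssens and Paredaens [6].

Section II gives the definitions, and Section III treats the substitution-based proof. Section IV proves undecidability, Section V proves the matching decidability results, and Section VI concludes.

## II. Preliminaries

For $X\subseteq\Sigma$, let $P_X$ be the projection that erases the symbols outside $X$. A *distribution* of $\Sigma$ is a set of non-empty, pairwise incomparable sub-alphabets, called *components*, with union $\Sigma$. When we list components, non-maximal ones are understood to be dropped. A symbol is *shared* if it lies in at least two components. The *discrete* distribution consists of all singletons.

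We write $\Delta\le\Delta'$ if every component of $\Delta$ lies in a component of $\Delta'$. The meet $\Delta\wedge\Delta'$ consists of the pairwise intersections of components [1].

Given $L\subseteq\Sigma^*$ and $w\in\Sigma^*$, call $X$ *good* for $w$ if $P_X(w)\in P_X(L)$. Subsets of good sets are good, and $\Sigma$ is good exactly when $w\in L$.

**Definition 1.** A *test* is a distribution $\Theta$ of a non-empty alphabet $\Gamma_\Theta\subseteq\Sigma$. It is *full* if $\Gamma_\Theta=\Sigma$, and *projected* otherwise. A language $L$ *passes* $\Theta$ if $P_{\Gamma_\Theta}(L)$ is decomposable with respect to $\Theta$. Equivalently, $\Gamma_\Theta$ is good for every string for which all components of $\Theta$ are good.

A *candidate* for a distribution $\Delta$ of $\Sigma$ is a set $\mathcal P$ of at least two tests, each with fewer components than $\Delta$. A *counterexample* is a language for which the equivalence

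$$L\text{ passes }\Delta\iff L\text{ passes every test in }\mathcal P$$

fails. The candidate is a *reduction* if it has no counterexample, and a *regular reduction* if it has no regular counterexample.

The reductions of [1], [2] are those whose tests are all full. The *height* of a candidate is its number of tests, and its *width* is the largest number of components in a test. A reduction is *optimal* if it has the least width and, subject to that, the least height. A candidate is *nested* if the alphabets of its tests form a chain under inclusion.

**Example 2.** The full test $(\{a,b\},\{c\})$ and the projected test $(\{a\},\{b\})$ form a nested reduction of $(\{a\},\{b\},\{c\})$.

If two tests on the same alphabet satisfy $\Theta\le\Theta'$, then every language that passes $\Theta$ passes $\Theta'$. We also use the standard fact that a projection retaining all shared symbols distributes over a synchronous product.

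**Lemma 3** (see [1, Lemma 1]). *Let $L$ pass a full test $\Theta$, and let $Z$ contain all shared symbols of $\Theta$. If $Z\cap X$ is good for $w$ for every $X\in\Theta$, then $Z$ is good for $w$.*

A *relation* on $\Sigma$ is a set $R$ of *rows*, each of which assigns a value to every symbol. It passes $\Theta$ if every assignment on $\Gamma_\Theta$ that agrees on each component with some row of $R$ extends to a row of $R$. Thus $R$ passes the discrete distribution exactly when it is a Cartesian product.

For $R\subseteq\mathbb N^\Sigma$, let $L(R)$ be the set of strings whose vector of symbol counts is in $R$. Projecting $L(R)$ amounts to restricting the rows of $R$. Hence $L(R)$ and $R$ pass the same tests. If $R$ is finite, so is $L(R)$.

## III. Incompleteness of the Strengthened Substitution-based Proof

All tests in this section are full. A distribution $\Delta'$ may be *substituted* into a component $X$ of $\Delta''$ if $X$ contains all shared symbols of $\Delta'$. The result replaces $X$ by its intersections with the components of $\Delta'$. It lies between $\Delta'\wedge\Delta''$ and $\Delta''$. By Lemma 3, it is passed by every language that passes $\Delta'$ and $\Delta''$.

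A distribution is *merged* from $\Delta$ if it arises by partitioning the components of $\Delta$ and taking the union of each class. Let $\mathcal U'(\mathcal P)$ be the set of distributions above some member of $\mathcal P$, and let $\mathcal U(\mathcal P)$ consist of the merged ones. The strengthened proof tries to derive $\Delta$ from $\mathcal U(\mathcal P)$ by substitutions. It is asked in [1, Sections IV-C and VI] whether this is complete, and whether starting from $\mathcal U'(\mathcal P)$ is strictly stronger.

**Theorem 4.** *There are a distribution $\Delta$ and an optimal reduction $\mathcal P$ of it, consisting of merged distributions, such that $\Delta$ is derivable from $\mathcal U'(\mathcal P)$ but not from $\mathcal U(\mathcal P)$.*

*Proof:* For $1\le i\le4$, put $A_i=\{a_i,s_i\}$, $B_i=\{s_i,b_i\}$ and $T_i=A_i\cup B_i$. Double subscripts denote unions, as in $A_{12}=A_1\cup A_2$. Let $\Delta$ consist of the eight sets $A_i,B_i$, and let $\mathcal P$ consist of

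$$
\begin{aligned}
\Delta_0&=(T_{12},\ T_{34}),\\
\Delta_1&=(T_1\cup A_{34},\ T_2\cup B_{34}),\\
\Delta_2&=(T_3\cup A_{12},\ T_4\cup B_{12}).
\end{aligned}
$$

The set $\mathcal U'(\mathcal P)$ contains $(\Sigma-T_2,\Sigma-T_1)$. Substituting $\Delta_0$ into both components gives $(T_1,T_2,T_{34})$. Symmetrically we obtain $(T_{12},T_3,T_4)$, and one more substitution gives $\Pi=(T_1,T_2,T_3,T_4)$.

Each $(\Sigma-\{a_i\},\Sigma-\{b_i\})$ is also in $\mathcal U'(\mathcal P)$. Substituting $\Pi$ into its first component gives $(B_i,\Sigma-\{b_i\})$, whose only shared symbol is $s_i$. Substituting these four distributions into the respective components of $\Pi$ gives $\Delta$. So $\mathcal P$ is a reduction. It is optimal, because a source is the meet of its reduction [1, Section III-A], and the meet of two distributions of size two has at most four components.

In a merged distribution, none of the symbols $a_i,b_i$ is shared. Hence $\mathcal U(\mathcal P)=\mathcal P$, apart from the trivial distribution $(\Sigma)$, which contributes nothing to derivations. Consider the order intervals

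$$
\begin{aligned}
I_0&=[(A_{12},B_{12},A_{34},B_{34}),\ \Delta_0],\\
I_1&=[(T_1,T_2,A_{34},B_{34}),\ \Delta_1],\\
I_2&=[(T_3,T_4,A_{12},B_{12}),\ \Delta_2].
\end{aligned}
$$

None contains $\Delta$. It suffices to show that substituting $\Delta'\in I_i$ into a component $X$ of $\Delta''\in I_j$ gives a member of $I_j$. Only the lower endpoint needs checking, and the case $i=j$ is immediate. Up to symmetry, two cases remain.

1. Let $j=1$ and $i\in\{0,2\}$. The set $X$ does not contain both $s_1$ and $s_2$, so they are not both shared in $\Delta'$. Hence $A_{12}$ and $B_{12}$ lie in the same component of $\Delta'$. This forces $i=0$, and $\Delta'$ is above the lower endpoint of $I_1$.
2. Let $j=0$ and $i=1$. Then $s_3$ is shared in $\Delta'$, so $X\subseteq T_{34}$. The components containing $A_{12}$ and $B_{12}$ are untouched. Each of $A_{34}$ and $B_{34}$ lies in a component of $\Delta'\wedge\Delta''$. ∎

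The procedure of [1] therefore returns UNKNOWN on this candidate. A stronger proof system repairs this example. We show next that, with projected tests, no effective system can validate exactly the regular reductions.

## IV. Undecidability of Reduction Verification

**Theorem 5.** *From a finite presentation of a group $G$, one can compute an alphabet and two candidates $\mathcal P,\mathcal P'$ for its discrete distribution, with the following properties.*

1. *$\mathcal P$ consists of two full and two projected tests.*
2. *$\mathcal P'$ has width two, and its projected tests use only two alphabets.*
3. *Each candidate is a reduction if and only if $G$ is trivial.*
4. *Each candidate is a regular reduction if and only if $G$ has no non-trivial finite quotient.*

We first encode $G$ by constraints on a relation, and then express those constraints by four tests.

### A. From Groups to Dependency Systems

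A relation satisfies the *functional dependency* $X\to a$ if any two rows that agree on $X$ agree on $a$. We call $a$ its *head*.

A *dependency system* consists of a finite set $\Omega$ of attributes, a set $F$ of functional dependencies, and disjoint sets $\Omega_1,\Omega_2\subseteq\Omega$, each of size at least two. A *model* is a relation on $\Omega$ that satisfies $F$ and whose restrictions to $\Omega_1$ and to $\Omega_2$ are Cartesian products of their columns. A model is *non-trivial* if it has at least two rows.

**Lemma 6.** *From a finite presentation of $G$, one can compute a dependency system with a distinguished attribute such that:*

1. *every non-trivial quotient of $G$ yields a non-trivial countable model, which is finite if the quotient is finite;*
2. *in every non-trivial model, $G$ acts non-trivially on the set of values of the distinguished attribute.*

*Proof:* Triangulating the presentation complex gives a finite connected simplicial complex with fundamental group $G$. Let $V$ be its vertex set, with $|V|\ge2$, and fix a spanning tree. We use the edge-path presentation of $G$ [15, Chapter 7]. It has a generator $g_{vu}$ whenever $\{u,v\}$ is a simplex. Its relations are $g_{vu}=1$ for tree edges, and $g_{wv}g_{vu}=g_{wu}$ whenever $\{u,v,w\}$ is a simplex. Repeated vertices are allowed, so $g_{vv}=1$.

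The attributes are $x_v,y_v,p_v,q_v$ for $v\in V$, and $e_{vu}$ for each ordered pair of adjacent vertices. Write $x_W=\{x_v:v\in W\}$, and similarly for the other letters. Put

$$\Omega_1=x_V\cup p_V,\qquad \Omega_2=y_V\cup q_V.$$

The distinguished attribute is $y_{v_0}$ for a fixed vertex $v_0$. The dependencies are the following.

- **(F1)** Any two of $x_v,y_v,q_v$ determine the third.
- **(F2)** Together with $x_{V-\{v\}}$, each of $p_v,q_v$ determines the other.
- **(F3)** Together with $y_u$, each of $y_v,e_{vu}$ determines the other.
- **(F4)** $p_V\cup x_{V-\sigma}\to e_{vu}$, for each simplex $\sigma$ and distinct $u,v\in\sigma$.
- **(F5)** All the attributes $e_{vu}$ together determine each attribute in $y_V$.

*Part 1.* Let $\bar G$ be a non-trivial quotient. Choose a prime $\ell$, which does not divide $|\bar G|$ if $\bar G$ is finite. Let $M$ be the space of finitely supported functions $\bar G\to\mathbb F_\ell$ with sum zero, on which $G$ acts by translation. Then $M\ne0$. A vector fixed by $G$ is a constant function, and hence is zero.

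Take one row for each choice of values $x_v,y_v\in M$, with

$$
q_v=y_v-x_v,\qquad
p_v=q_v-\sum_{u\text{ adjacent to }v}g_{vu}x_u,\qquad
e_{vu}=y_v-g_{vu}y_u. \tag{1}
$$

The values on $\Omega_1$ can be prescribed freely, and so can those on $\Omega_2$. Dependencies (F1)–(F3) are immediate.

For (F4) and (F5), consider the difference of two rows, which is again a row. If it vanishes on $p_V\cup x_{V-\sigma}$, then $y_v=\sum_{t\in\sigma}g_{vt}x_t$ for all $v\in\sigma$. The relations of $G$ then give $e_{vu}=0$ for distinct $u,v\in\sigma$. If it vanishes on all $e_{vu}$, then the $y_v$ are equal along the tree. Their common value is fixed by every generator, so it is zero.

*Part 2.* Fix a row $o$ of a non-trivial model $S$. Let $Y_v$ be the set of values of $y_v$. For a simplex $\sigma$, let $S_\sigma$ consist of the rows that agree with $o$ on $p_V\cup x_{V-\sigma}$. Then $S_{\{v\}}\subseteq S_\sigma$ for $v\in\sigma$.

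We claim that $y_v$ takes every value $d\in Y_v$ on $S_{\{v\}}$. The product condition on $\Omega_2$ gives a row $r$ that has $r(y_v)=d$ and agrees with $o$ on the rest of $\Omega_2$. By (F1), it agrees with $o$ on $x_{V-\{v\}}$, and then by (F2) on $p_v$. The product condition on $\Omega_1$ gives a row $r'$ that agrees with $r$ on $x_V$ and with $o$ on $p_V$. Thus $r'\in S_{\{v\}}$. Since $r$ and $r'$ agree on $x_V\cup\{p_v\}$, (F2) and (F1) give $r'(y_v)=d$. This proves the claim.

For adjacent $u,v$ and $d\in Y_u$, define $\varphi_{vu}(d)$ to be the value of $y_v$ in a row with $y_u=d$ and $e_{vu}=o(e_{vu})$. Such a row exists by the claim and (F4). The value is unique by (F3). Let $\varphi_{vv}$ be the identity.

Let $\sigma=\{u,v,w\}$ be a simplex. By (F4), every row of $S_{\{u\}}$ agrees with $o$ on all edge attributes of $\sigma$. Evaluating on these rows and using the claim, we get

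$$\varphi_{wv}\varphi_{vu}=\varphi_{wu}.$$

In particular, the maps are bijections. After identifying all $Y_v$ with $Y_{v_0}$ along the tree, they define an action of $G$.

Suppose that this action is trivial. For $d\in Y_{v_0}$, the product condition on $\Omega_2$ gives a row in which every $y_v$ has the value identified with $d$. By (F3), this row agrees with $o$ on all $e_{vu}$. By (F5), it agrees with $o$ on $y_V$. Hence every $y_v$ is constant on $S$.

Now (F1) and (F2) show that $x_V$ determines $p_v$. The product condition on $\Omega_1$ therefore makes $p_v$ constant. Next, (F2) and (F1) show that $x_{V-\{v\}}$ determines $x_v$, so $x_v$ is constant for the same reason. Finally, (F1) and (F3) make all $q_v$ and $e_{vu}$ constant. Thus $S$ has only one row, a contradiction. ∎

### B. From Dependency Systems to Four Tests

Add to $F$ the trivial dependency $\{a\}\to a$ for every attribute $a$. Arrange the dependencies with each given head in a cycle, and let $f^+$ denote the one following $f$. Put

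$$\Sigma=\{f_0,f_1,f_2,f_3: f\in F\}.$$

The symbol $f_i$ has *type* $i$ and is a *copy* of the head of $f$. The *successor* map

$$f_0\mapsto f_1\mapsto f_2\mapsto f_3\mapsto f^+_0$$

arranges all copies of an attribute in one cycle. Let $\hat a$ be the type 3 symbol of $\{a\}\to a$, and put $\hat X=\{\hat a:a\in X\}$.

The candidate $\mathcal P$ consists of the following tests.

- $\Theta_1$ has the component $\{f_3:f\in F\}$. For each $f=(X\to a)$, it also has the components $\hat X\cup\{f_1\}$, $\{f_1,f_2\}$ and $\{f_3,f_0^+\}$.
- $\Theta_2$ has the component $\{f_0,f_2:f\in F\}$. For each $f$, it also has the components $\{f_0,f_1\}$ and $\{f_2,f_3\}$.
- $\Theta_3$ and $\Theta_4$ are the discrete distributions of $\hat\Omega_1$ and $\hat\Omega_2$.

Each has fewer than $|\Sigma|$ components. The candidate $\mathcal P'$ consists of the following tests of size two.

- **(T1)** $(\Sigma-\{b\},\ \Sigma-\{c\})$, for all $b\ne c$.
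- **(T2)** $(\{c,b\},\ \Sigma-\{b\})$, whenever $b$ is the successor of $c$.
- **(T3)** $(\hat X\cup\{f_1,f_2\},\ \Sigma-\{f_1,f_2\})$, for each $f=(X\to a)$.
- **(T4)** $(\{b\},\ \hat\Omega_i-\{b\})$, for $i\in\{1,2\}$ and $b\in\hat\Omega_i$.

Each of these is above a test of $\mathcal P$ on the same alphabet. For (T1), note that no two distinct symbols lie together in a component of $\Theta_1$ and also in one of $\Theta_2$. Indeed, the pairs of types that occur are $33,13,12,03$ in $\Theta_1$, and $00,02,22,01,23$ in $\Theta_2$. For (T2), the set $\{c,b\}$ is the only component containing $b$ in one of these two tests. The other cases are immediate. So passing $\mathcal P$ implies passing $\mathcal P'$.

For a row $r$ of a relation $R$, let $r[b:=j]$ be the assignment obtained by changing the value at $b$ to $j$. Put

$$\pi_b(r)=\{j: r[b:=j]\in R\}.$$

**Lemma 7.**

1. *Given a non-trivial model, give each symbol the value of the attribute that it copies. The resulting relation passes $\mathcal P$ and is not a Cartesian product.*
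2. *If $R$ passes $\mathcal P'$ and is not a Cartesian product, then there is a non-trivial model. It is finite if each $\pi_b$ takes finitely many values.*

*Proof of 1:* The first component of $\Theta_1$ contains a copy of every attribute, so its values select one row of the model. The component $\hat X\cup\{f_1\}$ forces the correct value of $f_1$, because the model satisfies $f$. The remaining components force the correct values at types 2 and 0. The argument for $\Theta_2$ is the same, with equalities only. The tests $\Theta_3,\Theta_4$ are the product conditions. Finally, two copies of a non-constant attribute are always equal, so the relation is not a product.

*Proof of 2:* We make two observations.

a) If $r,r'\in R$ differ only at $c$, then $\pi_b(r)=\pi_b(r')$ for every $b$. This is clear for $b=c$. Otherwise, let $j\in\pi_b(r)$. The assignment $r'[b:=j]$ agrees with $r'$ outside $b$, and with $r[b:=j]$ outside $c$. By (T1), it is in $R$. The reverse inclusion is symmetric.

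b) Let $b$ be the successor of $c$, and let $r,s\in R$. If $r(c)=s(c)$, then (T2) gives $\pi_b(r)=\pi_b(s)$. The same conclusion follows from $\pi_c(r)=\pi_c(s)$. In that case $r[c:=s(c)]\in R$, and by a) we may replace $r$ with this row.

Going around the cycle of copies of an attribute $a$, we see that the equivalence $\pi_b(r)=\pi_b(s)$ is the same for all copies $b$ of $a$. Denote it by $r\equiv_a s$. By b),

$$\text{rows that agree at some copy of }a\text{ are }\equiv_a\text{-equivalent.}\tag{2}$$

Map each $r\in R$ to the row on $\Omega$ whose value at $a$ is the $\equiv_a$-class of $r$. Let $S$ be the image. It is finite under the stated hypothesis.

To check a dependency $f=(X\to a)$, suppose that $r\equiv_x s$ for all $x\in X$. Change the values of $r$ on $\hat X$ to those of $s$, one at a time. By a), each change is allowed and preserves all the classes. We may therefore assume that $r$ and $s$ agree on $\hat X$. By (T3), some $t\in R$ agrees with $s$ at $f_1,f_2$ and with $r$ elsewhere. Applying (2) at $f_0$ and at $f_1$ gives $r\equiv_a t\equiv_a s$.

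By (T4), the restrictions of $R$ to $\hat\Omega_1$ and $\hat\Omega_2$ are products. By (2), so are the restrictions of $S$ to $\Omega_1$ and $\Omega_2$. Thus $S$ is a model. If it had only one row, every $\pi_b$ would be constant. Any entry of a row of $R$ could then be replaced by any other value in its column, and $R$ would be a product. ∎

*Proof of Theorem 5:* Apply the construction to the system of Lemma 6. By Lemma 3, a language that passes the discrete distribution passes every test. So a counterexample must pass the candidate and fail the source.

A non-trivial quotient of $G$ gives a relation $R$ by the first parts of Lemmas 6 and 7. Rename its values by natural numbers. Then $L(R)$ is a counterexample to both candidates, and it is finite if the quotient is finite.

Conversely, a counterexample $L$ to either candidate passes $\mathcal P'$. By (T1), it is closed under exchanging adjacent symbols. Hence $L=L(R)$ for a relation $R$ that passes $\mathcal P'$ and is not a product. The second parts of the two lemmas give a non-trivial action of $G$.

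Suppose also that a finite deterministic automaton recognizes $L$. Then $\pi_b(r)$ is determined by the state reached on a string that contains no $b$ and has the other counts prescribed by $r$. Hence the model is finite, and the action gives a non-trivial finite quotient. ∎

### C. Consequences

We use three published facts. Triviality of finitely presented groups is undecidable (Adian and Rabin; see [12]). It is undecidable whether a finitely presented group has a non-trivial finite quotient [13, Theorem A]. Some infinite finitely presented group has no non-trivial finite quotient [14]. The first two give the following at once.

**Corollary 8.** *With projected tests, it is undecidable whether a candidate for a discrete distribution is a reduction, and undecidable whether it is a regular reduction. This holds for height four with two projected tests, and also for width two.*

**Corollary 9.** *Consider candidates of height four for discrete distributions, with projected tests allowed.*

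1. *The regular reductions are not recursively enumerable. Hence no effective proof system is sound and complete for them.*
2. *No algorithm computes, for each candidate, a finite list of automata that includes a counterexample whenever a regular one exists.*
3. *Some candidate has a counterexample but no regular counterexample.*

*Proof:* It is decidable whether a given regular language is a counterexample. So the candidates that are not regular reductions are recursively enumerable, and a failure of 1 or 2 would contradict Corollary 8. For 3, apply Theorem 5 to the group of [14]. ∎

By contrast, an invalid candidate consisting of full tests always has a finite counterexample [2].

**Proposition 10.** *With projected tests, Problem 4 is undecidable at height four, and Problem 5 is undecidable at height five.*

*Proof:* If distinct symbols $b,c$ lie in a component of a source, then the language $\{bc\}$ passes that source and fails (T1). So $\mathcal P$ can only be a reduction of the discrete distribution. This settles Problem 4.

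For Problem 5, let $f$ be the trivial dependency of $y_{v_0}$, and add the test $\Theta_5=(\{f_0\},\{f_2\})$ to $\mathcal P$. By (2), this makes $y_{v_0}$ constant in the model of Lemma 7. That is impossible in a non-trivial model, by Lemma 6. Hence the five tests always form a reduction.

None of the first four tests is redundant. Without $\Theta_1$, the single string $f_0f_1$ gives a counterexample. Without $\Theta_2$, the string $f_1f_2$ does. For the other two, use the rows (1) with $M=\mathbb F_2$ and the trivial action. To omit $\Theta_3$, keep the rows that vanish on $y_V$. To omit $\Theta_4$, keep those that vanish on $x_V\cup\{y_{v_0}\}$. Each relation has at least two rows, satisfies (F1)–(F5) and the remaining product condition, and has $y_{v_0}$ constant. Copying attributes as in Lemma 7 gives a counterexample.

The five tests are thus compact exactly when $\mathcal P$ is not a reduction. ∎

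Specifications in supervisory control are often prefix-closed. One coordinator symbol carries the result over to that case.

**Proposition 11.** *For candidates of height four with projected tests, it is undecidable whether a prefix-closed regular counterexample exists. This holds for sources of the form $(\{b,\#\})_{b\in\Sigma}$.*

*Proof:* Add a new symbol $\#$ to every component of the discrete distribution and of the tests of $\mathcal P$ and $\mathcal P'$. If $L$ is a regular counterexample to $\mathcal P$, then $\Sigma^*\cup L\#$ is a prefix-closed regular counterexample to its extension.

Conversely, let $K$ be a regular counterexample to the extension of $\mathcal P$. By Lemma 3, it passes the extended tests and fails the extended source. The extended tests (T1) allow adjacent symbols of $\Sigma$ to be exchanged. So the strings of $K$ with $k$ markers are described by a relation $R_k$ on $\Sigma$, whose values in $\mathbb N^{k+1}$ give the counts in the $k+1$ blocks. Moreover, $K$ passes an extended test exactly when every $R_k$ passes the original one.

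Hence some $R_k$ passes $\mathcal P'$ and is not a product. In it, $\pi_b(r)$ is determined by the state transformations of the $k+1$ blocks with $b$ erased, so it takes finitely many values. By Lemmas 7 and 6, $G$ has a non-trivial finite quotient. The result follows from Theorem 5 and [13]. ∎

## V. Decidable Cases

Fix a source $\Delta$. A *face* is a subset of one of its components. The *dependence graph* joins two distinct symbols when they form a face. The *parts* of $U\subseteq\Sigma$ are the vertex sets of the connected components of the subgraph induced by $U$. Let $N(C)$ be the set of neighbors of $C$ outside $C$. Two sets are *separated* if they are disjoint and no edge joins them.

We shall use three conditions on a candidate $\mathcal P$.

**(C1)** For each $\Theta\in\mathcal P$, every face contained in $\Gamma_\Theta$ lies in a component of $\Theta$. So does $N(C)$, for every part $C$ of $\Sigma-\Gamma_\Theta$.

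Under (C1), form a full test $\Theta^+$ by adding each such part $C$ to one component containing $N(C)$, chosen arbitrarily. A face that meets $C$ lies in $C\cup N(C)$, so $\Delta\le\Theta^+$. By Lemma 3, passing $\Theta^+$ implies passing $\Theta$. Thus (C1) ensures that passing $\Delta$ implies passing $\mathcal P$.

A test $\Theta$ *cuts* $U$ if $U\cap\Gamma_\Theta$ has a partition into non-empty sets $V_1,V_2$ such that no component of $\Theta$ meets both.

**(C2)** Every set with at least two parts is cut by some test of $\mathcal P$.

Call $U$ *closed* if $N(C)$ is a face for every part $C$ of $\Sigma-U$. A *core* is a closed set $U$, not itself a face, such that $U-S$ is connected for every face $S$. The *shadow* of $X$ on $U$ is the union of $X\cap U$ and all sets $N(C)$, where $C$ is a part of $\Sigma-U$ that meets $X$.

**(C3)** For every core $U$, there is $\Theta\in\mathcal P$ such that the shadow on $U$ of every component of $\Theta^+$ is a face.

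**Theorem 12.** *For a nested candidate, the following are equivalent: it is a reduction; it is a regular reduction; it satisfies (C1)–(C3). In particular, verification of nested candidates is decidable.*

### A. Counterexamples for Reduction Refutation

**Lemma 13.** *Any candidate, nested or not, that violates one of (C1)–(C3) has a finite counterexample.*

*Proof:* In each case it suffices to give a finite relation.

*(C1).* Let $X$ be a set named in (C1) that lies in no component of $\Theta$. Put $C=\varnothing$ if $X$ is a face. Otherwise, let $C$ be a part of $\Sigma-\Gamma_\Theta$ with $X=N(C)$. Choose distinct positive integers $n_c$ for $c\in X$. Let the row $r_c$ be $1$ at $c$, $n_c$ on $C$, and $0$ elsewhere.

An assignment that agrees with one of these rows on each face vanishes outside $X\cup C$. If $C=\varnothing$, it equals some $r_c$ because $X$ is a face. Otherwise, connectivity makes it equal to a single $n_c$ on $C$, and it then agrees with $r_c$ on $N(C)$. So the relation passes $\Delta$.

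Every component of $\Theta$ misses some $c\in X$, and $r_c$ vanishes on that component. No row vanishes on $\Gamma_\Theta$. So the relation fails $\Theta$.

*(C2).* Suppose that $U$ has at least two parts and no test cuts it. Take the zero row and the indicator of $U$. An assignment that agrees with one of them on each component of a test $\Theta$ is constant on $U\cap\Gamma_\Theta$, since otherwise its values would give a cut. So all tests are passed. The indicator of one part of $U$ shows that $\Delta$ is failed.

*(C3).* Assume (C1), and let the core $U$ violate (C3). Let $F_1,\dots,F_k$ be the maximal faces contained in $U$. Put $r_j(a)=0$ if the shadow of $\{a\}$ lies in $F_j$, and $r_j(a)=j$ otherwise.

Some row vanishes on $X$ exactly when the shadow of $X$ is a face. Since $U$ is closed, this holds for every component of $\Delta$. It does not hold for $\Sigma$. So the relation fails $\Delta$.

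Let $\Theta\in\mathcal P$, and let $t$ agree with some row on each component of $\Theta^+$. Since (C3) is violated, $t$ takes a positive value $j$. Wherever it does, it agrees with $r_j$ at all neighbors, because $\Delta\le\Theta^+$. The support of $r_j$ consists of $U-F_j$ and the parts of $\Sigma-U$ adjacent to it, so it is connected. Thus $t$ agrees with $r_j$ on this support and its neighbors.

If $t$ took another positive value $i$, then $U-F_i$ and $U-F_j$ would be separated. But they are non-empty, and their union $U-(F_i\cap F_j)$ is connected. Hence $t=r_j$. The relation therefore passes $\Theta^+$, and so it passes $\Theta$. ∎

### B. Reduction Validation

Fix a language $L$. For disjoint sets $A,B$, write $A\perp B$ if $w\in L$ whenever $\Sigma-A$ and $\Sigma-B$ are good for $w$. This holds when either set is empty, and it is inherited by subsets. Lemma 3 gives the following gluing rule.

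**(G)** Let $A\perp B$. Suppose that $X$ and $Y$ contain $\Sigma-(A\cup B)$, with $X\cap B=Y\cap A=\varnothing$. If $X$ and $Y$ are good for $w$, then so is $X\cup Y$.

**Lemma 14.** *If $L$ passes a nested candidate satisfying (C1) and (C2), then $A\perp B$ for all separated sets $A,B$.*

*Proof:* Let $\Gamma_1\subset\dots\subset\Gamma_t=\Sigma$ be a chain containing the alphabets of the tests. Put $U=A\cup B$. We use lexicographic induction on

$$\mu(U)=(|U\cap\Gamma_1|,\dots,|U\cap\Gamma_t|).$$

We may assume that $A$ and $B$ are non-empty. By (C2), some test $\Theta$ cuts $U$, with partition $V_1,V_2$. Put $H=\Sigma-\Gamma_\Theta$. Let $H_1$ be the union of the parts of $H$ that have a neighbor in $V_1$. Put $H_2=H-H_1$ and $W_i=V_i\cup H_i$. By (C1), the sets $W_1$ and $W_2$ are separated.

The set $H\cup V_i$ meets $\Gamma_\Theta$ in a proper subset of $U\cap\Gamma_\Theta$. Since the alphabets are nested, $\mu(H\cup V_i)<\mu(U)$. Induction gives

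$$H_1\perp W_2,\qquad H_2\perp W_1.\tag{3}$$

We first show that $W_1\perp W_2$. Suppose that $\Sigma-W_1$ and $\Sigma-W_2$ are good for $w$. Each component of $\Theta$ lies in one of these sets, so $\Gamma_\Theta$ is good. Apply (G), with $H_1\perp W_2$, to $\Sigma-W_2$ and $\Gamma_\Theta$. This shows that $\Sigma-H_2$ is good. Now $H_2\perp W_1$ gives $w\in L$.

The sets $U_i=U\cap W_i$ partition $U$ into proper subsets, and $U_1\perp U_2$. Induction also gives

$$(A\cap U_i)\perp(B\cap U_i),\qquad i=1,2.\tag{4}$$

Now suppose that $\Sigma-A$ and $\Sigma-B$ are good for $w$, and put $S=\Sigma-U$. Choose $z\in L$ with $P_S(z)=P_S(w)$. By interleaving, choose $w'$ that has the same projection as $w$ on $S\cup U_1$, and the same projection as $z$ on $S\cup U_2$.

The sets $S\cup U_2$, $S\cup(A\cap U_1)$ and $S\cup(B\cap U_1)$ are good for $w'$. By (G), so are $\Sigma-(B\cap U_1)$ and $\Sigma-(A\cap U_1)$. By (4), $w'\in L$. Hence $S\cup U_1$ is good for $w$. Symmetrically, $S\cup U_2$ is good for $w$, and $U_1\perp U_2$ gives $w\in L$. ∎

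The conclusion of Lemma 14 yields an extension rule. It follows by adding one part at a time with (G).

**(E)** If $U$ is good for $w$, and $C\cup N(C)$ is good for $w$ for every part $C$ of $\Sigma-U$, then $w\in L$.

*Proof of Theorem 12:* By Lemma 13, only the sufficiency of (C1)–(C3) remains. We have seen that passing $\Delta$ implies passing $\mathcal P$. Conversely, let $L$ pass $\mathcal P$. By (E), it passes every $\Theta^+$.

Suppose that all faces are good for $w$. We prove by induction on $|U|$ that every closed set $U$ is good for $w$. Since $\Sigma$ is closed, this suffices. If $U$ is a face, there is nothing to prove. Two cases remain.

*Case 1: $U$ is not a core.* There is a face $S\subseteq U$ such that $U-S$ is the union of non-empty separated sets $A,B$. No part of $\Sigma-U$ has neighbors in both, because its neighbors form a face. Add to $A$ the parts adjacent to it, and add all other parts to $B$. This partitions $\Sigma-S$ into separated sets $A^*\supseteq A$ and $B^*\supseteq B$.

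Each part of $\Sigma-(S\cup A)$ either has all its neighbors in $S$ or is a part of $\Sigma-U$. Hence $S\cup A$ is closed, and likewise so is $S\cup B$. Both are good by induction. Rule (G), with $A^*\perp B^*$, shows that $U$ is good.

*Case 2: $U$ is a core.* For each part $C$ of $\Sigma-U$ and each $s\in P_{N(C)}(L)$, fix a string $\eta_C(s)\in P_{C\cup N(C)}(L)$ whose projection on $N(C)$ is $s$.

Let $u\in U^*$ be a string for which all the sets $N(C)$ are good. Define $\tilde u$ by inserting into $u$ the blocks of $C$-symbols of $\eta_C(P_{N(C)}(u))$, for every $C$. Each block goes directly after the occurrence of the $N(C)$-symbol that precedes it, or at the start if there is none. Blocks inserted at the same place follow a fixed order of the parts. This has two consequences.

- If $u\in P_U(L)$, then $\tilde u\in L$, by (E).
- The string $P_X(\tilde u)$ depends only on the projection of $u$ on the shadow of $X$.

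Take $u=P_U(w)$ and the test $\Theta$ given by (C3). For every $X\in\Theta^+$, the shadow of $X$ is a face. So some $u_X\in P_U(L)$ has the same projection as $u$ on that shadow. Then $P_X(\tilde u)=P_X(\widetilde{u_X})$, and $X$ is good for $\tilde u$. Since $L$ passes $\Theta^+$, we get $\tilde u\in L$. Hence $U$ is good for $w$. ∎

### C. Candidates of Small Height

**Theorem 15.** *Verification is decidable for candidates of height two with any source, and for candidates of height three with a discrete source. In these cases, reductions and regular reductions coincide.*

*Proof:* If no test is full, then the relation of all non-zero rows in $\{0,1\}^\Sigma$ passes every test and fails the source. So assume that some test is full. Nested candidates are covered by Theorem 12. The remaining case has a discrete source, one full test, and two projected tests with incomparable alphabets. Let $Q$ be the intersection of these two alphabets.

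By Lemma 13, it suffices to show that (C2) makes such a candidate a reduction. Let $L$ pass the candidate, and let $\Theta$ be either projected test. A pair consisting of a symbol of $\Gamma_\Theta-Q$ and a symbol outside $\Gamma_\Theta$ lies in neither projected alphabet. By (C2), the full test cuts every such pair. Therefore

$$(\Gamma_\Theta-Q)\perp(\Sigma-\Gamma_\Theta).\tag{5}$$

Repeat the proof of Lemma 14 with $\mu(U)=(|U\cap Q|,|U|)$. Only (3) needs a new justification. The dependence graph has no edges, so $H_1=\varnothing$ and (3) reduces to $H\perp V_1$. This is trivial if the cutting test is full.

Suppose that it is projected. If $U$ meets $Q$, name the two sides so that $V_2$ meets $Q$. Then $\mu(H\cup V_1)<\mu(U)$, and induction applies. If $U$ misses $Q$, then (5) applies.

Thus $A\perp B$ for all disjoint $A,B$. Rule (E), with $U=\varnothing$, shows that $L$ passes the discrete distribution. ∎

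**Remark 16.** Every reduction satisfies (C1), by Lemma 13. Replacing each test $\Theta$ by $\Theta^+$ then gives a reduction with full tests only, of no greater height or width. Projected tests therefore change neither the existence of reductions nor the dimension of an optimal one. Problems 2 and 3 are unaffected, while Problems 1, 4 and 5 become undecidable.

## VI. Conclusions

Reduction verification remains decidable when one test is projected, and more generally when the alphabets of the tests are nested. Two projected tests make it undecidable, already in a candidate of height four. For discrete sources, no smaller height has this effect. For arbitrary sources, height two is decidable, and height three is left open.
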